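# A Sum-of-Squares Stability Law for Interleaved Length Rate Quotient Shapers with Poisson Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interleaved Length Rate Quotient (LRQ) shaper spaces the packets of many flows using a single FIFO queue. Let $u_f$ be the ratio of the mean rate of flow $f$ to its shaping rate. As a stand-alone element, the shaper is known to have bounded delay for token-bucket constrained flows if $\sum_f u_f\le1$. In this paper, we ask whether it has a statistical multiplexing gain, and answer the question for independent Poisson flows. When each flow has a fixed packet length, the shaper is stable if $\sum_f u_f^2<1$, and unstable if $\sum_f u_f^2>\min\{e,\ \pi/2+2\max_f u_f\}$. Rates and lengths may differ arbitrarily between flows. Neither $1$ nor $\pi/2$ can be improved, even for flows of equal and arbitrarily small utilization. Corresponding conditions are proved for bounded i.i.d. packet lengths. Under the sufficient condition, we obtain an explicit exponential delay bound in which the number of flows does not appear. For fixed-length Poisson flows and interleaved token buckets of $k$ packets, the $(k+1)$-norm of the utilizations determines stability up to a factor linear in $k$. The results are applied to dimensioning shaping rates and shaping queues.

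**Keywords:** Interleaved Shaping; Length Rate Quotient (LRQ); Time-Sensitive Networking (TSN); Statistical Multiplexing; Head-of-Line Blocking; Stability; Stochastic Delay Bound

## 1 Introduction

Interleaved shaping, due to Specht and Samii [1], enforces a separate traffic contract on each of several flows while storing their packets in one FIFO queue. It underlies Asynchronous Traffic Shaping in IEEE Time-Sensitive Networking (TSN) [2]. Its simplest form is the Length Rate Quotient (LRQ) algorithm. After releasing a packet of length $l$ from a flow with shaping rate $r$, LRQ releases no packet of that flow for $l/r$ time units. A packet that waits at the head of the queue holds up all packets behind it.

This blocking does not increase the worst-case delay when the shaper follows a FIFO system and restores contracts that the flows met before that system [1, 3]. Outside this setting, Thomas and Le Boudec have shown that interleaved shapers can have unbounded delay, and that their service curves are necessarily weak [4, 5]. On the positive side, Jiang [6] studied LRQ as a stand-alone element. He proved a delay bound for token-bucket constrained flows under the condition

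$$\sum_f u_f\le 1,\qquad u_f=\rho_f/r_f, \tag{1}$$

where $\rho_f$ and $r_f$ are the traffic rate and the shaping rate of flow $f$.

With one queue per flow, $\max_f u_f\le1$ would suffice. For $n$ identical flows, the two conditions differ by a factor of $n$. The reason is that (1) charges every pause in full, although the pauses of different flows can run concurrently. This suggests the following question: *how much traffic can one interleaved LRQ shaper carry when the flows are random and independent?*

To our knowledge, the question has not been studied for interleaved shapers, but related models appear elsewhere. For identical flows with one packet length, a permanently backlogged LRQ shaper is Hellerman's model of an interleaved memory [7]. Knuth and Rao [8] showed that it serves about $\sqrt{\pi n/2}$ requests per cycle. That analysis relies on the system restarting after each cycle, which fails when the pauses differ in length. Bruneel et al. [9] analyzed blocking in a common queue for two classes with dedicated servers. Our analysis leads to a maximum-weight family of disjoint random intervals. The unweighted problem for independent uniform intervals was solved by Justicz, Scheinerman and Winkler [10], and limit theorems for a weighted model on the integers are given in [11].

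We show that, for independent Poisson flows, the relevant quantity is the *sum of squares* of the utilizations. If each flow has a fixed packet length, the effective load of the shaper lies between $e^{-1/2}\|u\|_2$ and $\|u\|_2$, whatever the number of flows, their rates and their packet lengths. The lower constant improves to $\sqrt{2/\pi}\approx0.80$ as $\max_f u_f/\|u\|_2\to0$. In that limit, both $\sqrt{2/\pi}$ and $1$ are attained. Thus Hellerman's symmetric system is asymptotically the best case, and no heterogeneous system has a load more than about $1.25$ times as large for the same $\|u\|_2$. We also treat random packet lengths, bound the delay distribution, and extend the law, up to constants, to token buckets.

The paper is organized as follows. Section 2 introduces the model and the effective load. Section 3 presents the stability and delay results for LRQ. Section 4 considers interleaved token buckets. Section 5 applies the results to dimensioning and discusses their limits, and Section 6 concludes. The proofs are in the appendices.

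## 2 The LRQ Model and Preliminaries

### 2.1 Notation

A finite set $\mathcal F$ of flows shares one initially empty FIFO queue with unlimited buffer. The $j$-th packet of the aggregate has arrival time $a^j$, departure time $d^j$ and length $l^j$, and belongs to flow $f_{(j)}$. Flow $f$ has shaping rate $r_f>0$. We call $h^j=l^j/r_{f_{(j)}}$ the *holding time* of packet $j$. We write $x^+=\max\{x,0\}$ and $\|u\|_p=(\sum_f u_f^p)^{1/p}$. The letter $e$ always denotes Euler's number.

### 2.2 Shaper and Flow Models

Let $j^-$ be the last packet before $j$ from the same flow. The LRQ algorithm is described by [1, 6]

$$d^j=\max\{a^j,\ d^{j-1},\ d^{j^-}+h^{j^-}\}, \tag{2}$$

where $d^0=0$ and the last term is omitted for the first packet of a flow.

**Definition 1.** The flows are *Poisson flows* if they are mutually independent, the packets of flow $f$ arrive as a Poisson process of rate $\lambda_f>0$, and their lengths are i.i.d. in $(0,l_f^{max}]$ and independent of the arrival times. They are *fixed-length* if every packet of flow $f$ has length $l_f^{max}$, which may depend on $f$.

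All results below concern Poisson flows. Let $H_f$ be a generic holding time of flow $f$, with law $P_f$. Put $h_f^{max}=l_f^{max}/r_f$ and $h^{max}=\max_f h_f^{max}$. With $\rho_f$ the mean bit rate of flow $f$, define

$$u_f=\frac{\rho_f}{r_f}=\lambda_f\,\mathbb E H_f,\qquad \kappa^2=\sum_f\lambda_f^2\,\mathbb E[H_f^2],\qquad \hat u=\max_f\lambda_f h_f^{max}. \tag{3}$$

Equivalently, $\kappa^2=\sum_f u_f^2(1+c_f^2)$, where $c_f$ is the coefficient of variation of the packet length of flow $f$. For fixed-length flows, $\kappa=\|u\|_2$ and $\hat u=\|u\|_\infty$.

**Definition 2.** The shaper is *stable* if the delay $d^j-a^j$ converges in distribution to a finite random variable as $j\to\infty$. It is *unstable* if $d^j-a^j\to\infty$ almost surely.

### 2.3 Chains and the Effective Load

An *arc* $(s,t,h)$ is a time interval $(s,t)$ with a weight $h$. Each pair of consecutive packets of one flow defines the arc $(a^{j^-},a^j,h^{j^-})$. A *chain* is a set of arcs whose open intervals are disjoint. Let $L(s,t)$ be the largest total weight of a chain contained in $[s,t]$.

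**Lemma 1.** (Chain Representation) *For every $j\ge1$,*
$$d^j=\max_{1\le i\le j}\{a^i+L(a^i,a^j)\}.$$

The next lemma reduces stability to one number. It is a version of the saturation rule of Baccelli and Foss [12].

**Lemma 2.** (Stability Threshold) *For Poisson flows, $L(0,t)/t$ converges almost surely and in mean to a constant $\Lambda$ with $\|u\|_\infty\le\Lambda\le\|u\|_1$. The shaper is stable if $\Lambda<1$ and unstable if $\Lambda>1$.*

We call $\Lambda$ the *effective load*. The bound $\Lambda\le\|u\|_1$ is what the guaranteed rate characterization in [6, Lemma 4] gives for Poisson flows.

## 3 Properties of Interleaved LRQ with Poisson Flows

### 3.1 A Quadratic Identity

Put $C(t)=L(0,t)$. At the arrival times, $C$ satisfies (2) without the term $a^j$. It is therefore the clock of a shaper that never runs out of packets.

If the last packet of flow $f$ in $[0,t]$ arrived at time $s$ with holding time $h$, define the *residual* $R_f(t)=(C(s)+h-C(t))^+$. If there is no such packet, let $R_f(t)=0$. When a packet of flow $g$ arrives with holding time $H$, the state changes as follows:

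$$C\to C+R_g,\qquad R_f\to(R_f-R_g)^+\ \ (f\ne g),\qquad R_g\to H. \tag{4}$$

Thus $(C,R)$ is a Markov jump process, and $C$ has drift $S=\sum_f\lambda_fR_f$. The effective load is the long-run mean of $S$. We have no formula for this mean, but the long-run *second* moment is exactly $\kappa^2$.

**Lemma 3.** (Quadratic Identity) *Let $V=\sum_f\lambda_fR_f^2$. For every $t\ge0$,*
$$\mathbb E\,C(t)=\int_0^t\mathbb E\,S(s)\,ds,\qquad \int_0^t\mathbb E[S(s)^2]\,ds=\kappa^2t-\mathbb E\,V(t).$$

### 3.2 Comparison with Independent Arcs

Lemma 3 bounds $\Lambda$ from above. A lower bound takes two steps.

The arcs of the flows have intensity measure

$$\mu(ds,dt,dh)=\sum_f\lambda_f^2e^{-\lambda_f(t-s)}\,ds\,dt\,P_f(dh),\qquad 0\le s<t. \tag{5}$$

They are dependent, since each arc of a flow starts where the previous one ends. Let $\Pi$ be a Poisson process *of arcs* with the same intensity $\mu$, and let $C^*(t)$ be the largest weight of a chain of $\Pi$ in $[0,t]$. The first step shows that removing the dependence cannot increase the load.

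**Lemma 4.** (Comparison) *For every $t\ge0$, $\ \mathbb E\,C^*(t)\le\mathbb E\,C(t)$.*

The second step is an exact identity for the passage times
$$T(y)=\inf\{t\ge0:C^*(t)>y\},\qquad y\in\mathbb R.$$
Note that $T(y)=0$ for $y<0$. Let $\varphi(z)=z-1+e^{-z}$.

**Lemma 5.** (Level Crossing) *For every $y\ge0$, the random variable*
$$\xi_y=\sum_f\int\varphi\big(\lambda_f[T(y)-T(y-h)]\big)\,P_f(dh)$$
*is exponentially distributed with mean $1$.*

### 3.3 The Sum-of-Squares Law

Lemmas 3–5 lead to the main result.

**Theorem 1.** (Effective Load) *For an interleaved LRQ shaper with Poisson flows,*

$$\max\left\{\frac{\kappa^2}{\sqrt{\pi/2}\,\kappa+\hat u},\ \ \frac{\|u\|_2}{\sqrt e}\right\}\ \le\ \Lambda\ \le\ \kappa. \tag{6}$$

The first lower bound is at least $\sqrt{2/\pi}\,\kappa-(2/\pi)\hat u$. Since $\sqrt{\pi/2}\,\kappa\le\pi/4+\kappa^2/2$, it exceeds $1$ when $\kappa^2>\pi/2+2\hat u$. Lemma 2 then gives the following conditions.

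**Corollary 1.** (Stability Conditions) *With Poisson flows, the shaper is stable if $\kappa^2<1$. It is unstable if $\kappa^2>\pi/2+2\hat u$ or if $\sum_fu_f^2>e$. In particular, for fixed-length flows,*

$$\sum_fu_f^2<1\ \Rightarrow\ \text{stable},\qquad \sum_fu_f^2>\min\Big\{e,\ \frac\pi2+2\max_fu_f\Big\}\ \Rightarrow\ \text{unstable}.$$

The gap between $1$ and $\pi/2$ cannot be closed by any criterion that uses only the utilizations. Part (i) of the next result is the classical computation of [7, 8].

**Theorem 2.** (Tightness) *Consider $n$ fixed-length Poisson flows of equal utilization $v$, so that $\kappa=v\sqrt n$.*

*(i) If their holding times are equal, then $\Lambda/\kappa\to\sqrt{2/\pi}$ as $n\to\infty$.*

*(ii) The supremum of $\Lambda/\kappa$ over all choices of holding times tends to $1$ as $n\to\infty$.*

Hence, for any $c\in(1,\pi/2)$ and all large $n$, the utilizations $u_f=\sqrt{c/n}$ give a stable shaper for one choice of holding times and an unstable shaper for another. The unfavorable choice in the proof puts the flows on widely separated time scales.

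### 3.4 Delay Bound

The quadratic identity has an exponential counterpart, which yields a martingale bound in the style of Kingman [13]. Let $\psi(x)=e^x-1-x$, and for $\gamma>0$ define

$$K(\gamma)=\frac{2}{\gamma^2}\sum_f\lambda_f^2\,e^{\gamma h_f^{max}}\,\mathbb E\,\psi(\gamma H_f). \tag{7}$$

Each term depends on one flow only, so $K(\gamma)$ can be updated as flows are admitted. As $\gamma\to0$, $K(\gamma)\to\kappa^2$.

**Theorem 3.** (Delay Bound) *Consider an interleaved LRQ shaper with Poisson flows. If $K(\gamma)\le1$, then for every packet $j$, flow $f$ and $x\ge0$,*

$$\mathbb P\big(d^j-a^j\ge x\ \big|\ f_{(j)}=f\big)\le\Big(1+\frac{\lambda_f}{\gamma}\,\mathbb E\,\psi(\gamma H_f)\Big)e^{-\gamma x}. \tag{8}$$

*In particular, if $\kappa<1$,*

$$\mathbb P\big(d^j-a^j\ge x\ \big|\ f_{(j)}=f\big)\le(1+e^{-1})\,\kappa^{\,x/h^{max}}. \tag{9}$$

Integrating (9) bounds the mean delay by $(1+e^{-1})h^{max}/\ln(1/\kappa)$. These bounds hold however large $\sum_fu_f$ is.

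## 4 Interleaved Token Buckets

The TSN standard uses token buckets in place of LRQ spacing [2]. Consider fixed-length flows, and write $h_f=h_f^{max}$. Give flow $f$ an initially full bucket with rate $r_f$ and depth $k\,l_f^{max}$, where $k\ge1$ is an integer. Let $j[i]$ be the $i$-th previous packet of the same flow as packet $j$. The departure times are [3]

$$d^j=\max\Big\{a^j,\ d^{j-1},\ \max_{m\ge1}\big(d^{\,j[m+k-1]}+m\,h_{f_{(j)}}\big)\Big\}, \tag{10}$$

where terms referring to nonexistent packets are omitted. For $k=1$, this is LRQ.

The arcs now join each packet of flow $f$ to the $(m+k-1)$-th next packet of that flow, with weight $mh_f$, for all $m\ge1$. Lemmas 1 and 2 remain valid (Appendix H). Denote the effective load by $\Lambda_k$.

**Theorem 4.** (Token Buckets) *For fixed-length Poisson flows and buckets of $k$ packets,*

$$\frac{\|u\|_{k+1}}{6(k+1)}\ \le\ \Lambda_k\ \le\ 5\,\|u\|_{k+1}.$$

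The exponent $k+1$ is the number of packets of one flow that must come close together to block the queue. The constants here are not optimized.

## 5 Dimensioning Interleaved Shapers

### 5.1 Shaping Rates

Higher shaping rates reduce blocking, but they weaken the contracts enforced at the output. It is thus natural to minimize their sum.

**Corollary 2.** (Rate Allocation) *Consider an LRQ shaper with fixed-length Poisson flows, and let $Z=\sum_f\rho_f^{2/3}$.*

*(i) For $0<c<1$, the rates $r_f=c^{-1}Z^{1/2}\rho_f^{2/3}$ have sum $Z^{3/2}/c$, make the shaper stable, and give (9) with $\kappa=c$.*

*(ii) Any rates with sum below $Z^{3/2}/\sqrt e$ make the shaper unstable.*

As an example, take $100$ identical fixed-length flows, each shaped at $20$ times its mean rate. Then $\sum_fu_f=5$, so (1) fails by a factor of five. Theorem 1 gives $0.369\le\Lambda\le0.5$, while the exact value from Appendix F is $0.410$. By (9), a packet waits $31$ holding times or longer with probability below $10^{-9}$.

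### 5.2 Number of Queues

When the shaping rates are prescribed, the flows may instead be divided among several shapers.

**Corollary 3.** (Queue Allocation) *Consider fixed-length Poisson flows with $u_f<1$ for all $f$. The least number $m$ of stable LRQ shapers among which they can be partitioned satisfies*

$$\frac1e\sum_fu_f^2\ \le\ m\ \le\ \max\Big\{1,\ 2\sum_fu_f^2\Big\}.$$

### 5.3 Discussion

Table 1 compares the results for fixed-length flows. The first row is a sufficient condition. In the other rows, the stated order is both necessary and sufficient.

**Table 1.** Load measures, and the ratio $r_f/\rho_f$ for $n$ identical flows.

| Shaper | Traffic | Load measure | $r_f/\rho_f$ |
|---|---|---|---|
| Interleaved LRQ [6] | token-bucket constrained | $\lVert u\rVert_1$ | $n$ |
| Interleaved LRQ | Poisson | $\lVert u\rVert_2$ | $\Theta(n^{1/2})$ |
| Interleaved buckets, fixed $k$ | Poisson | $\lVert u\rVert_{k+1}$ | $\Theta(n^{1/(k+1)})$ |
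| Per-flow LRQ | Poisson | $\lVert u\rVert_\infty$ | $\Theta(1)$ |

The gain comes from the mixing of flows in the arrival order. If every flow sends uninterrupted bursts of $b$ packets, the arcs inside the bursts form a chain, and the load is at least $(1-1/b)\|u\|_1$. The law therefore does not extend to arbitrary traffic. Likewise, Theorem 3 is a probabilistic guarantee, and it does not replace the bound of [6] where a deterministic one is required.

For variable packet lengths, some correction such as $\hat u$ is needed in (6). Indeed, a single flow has $\Lambda=u_f$, whereas $\kappa/u_f$ can be arbitrarily large. For fixed-length flows, we do not know whether $\hat u$ can be dropped, that is, whether $\Lambda\ge\sqrt{2/\pi}\,\|u\|_2$ always holds.

## 6 Conclusion

A stand-alone interleaved LRQ shaper has a statistical multiplexing gain that grows with the number of comparable flows. For fixed-length Poisson flows, its effective load equals the Euclidean norm of the utilizations up to a factor $\sqrt e$. When no flow dominates, this factor tends to the optimal value $\sqrt{\pi/2}$. The condition $\kappa<1$ also gives an explicit delay bound for bounded i.i.d. packet lengths. Sharp constants for token buckets, and the behavior of networks of such shapers, remain open.

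## Appendix A: Proofs of Lemmas 1 and 2

Arrival times are almost surely distinct. For $i<j$, a chain in $[a^i,a^j]$ either uses the arc ending at $a^j$ or does not. Hence

$$L(a^i,a^j)=\max\{L(a^i,a^{j-1}),\ L(a^i,a^{j^-})+h^{j^-}\},$$

where the second term is present only if $j^-\ge i$. Add $a^i$ and maximize over $i<j$. By induction on $j$, the result is $\max\{d^{j-1},d^{j^-}+h^{j^-}\}$. The remaining term $i=j$ equals $a^j$, so Lemma 1 follows from (2).

For $s\le t\le v$, we have $L(s,v)\ge L(s,t)+L(t,v)$. The input is stationary and ergodic. Moreover, $L(0,t)$ is at most the total holding time of the packets in $[0,t]$, whose mean is $\|u\|_1t$. Under these conditions, Kingman's theorem [14] states that $L(0,t)/t$ converges along the integers, almost surely and in mean, to $\Lambda=\sup_{t\in\mathbb N}\mathbb EL(0,t)/t\le\|u\|_1$. Monotonicity extends the convergence to real $t$. The arcs of one flow form a chain, so $\Lambda\ge u_f$ for all $f$.

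By Lemma 1, $d^j\ge L(0,a^j)$. If $\Lambda>1$, it follows that $d^j-a^j\to\infty$ almost surely.

For stability, we reverse time as in [15]. Condition on $f_{(j)}=f$, and place packet $j-i$ at time $b_i=a^j-a^{j-i}$, for $0\le i<j$. The gaps are i.i.d. exponential, and the flow labels other than the first are i.i.d. Given the times and labels, the arc weights are independent, with law $P_g$ for arcs of flow $g$. The reflected arcs thus have the law of the arcs among the first $j$ packets of an input with one extra packet of flow $f$ at time $0$.

Let $C_f(t)$ be the largest chain weight in $[0,t]$ for that input, and write $b_i$ for its arrival times. By Lemma 1, given $f_{(j)}=f$,

$$d^j-a^j\ \overset{d}{=}\ \max_{0\le i<j}\{C_f(b_i)-b_i\}. \tag{11}$$

The right side increases with $j$ to $\sup_{t\ge0}\{C_f(t)-t\}$. The extra packet adds at most $h^{max}$ to any chain, so $C_f(t)/t\to\Lambda$. If $\Lambda<1$, the supremum is finite almost surely. Averaging over $f$, whose law does not depend on $j$, proves stability. ∎

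## Appendix B: Proof of Lemma 3

Let $\mathcal A$ be the generator of the process (4). Its jump rate is constant, the residuals are bounded, and $C(t)$ is at most $h^{max}$ times a Poisson variable. Dynkin's formula therefore applies to the functions used here and in Appendix G.

By (4), $\mathcal AC=S$, and

$$\mathcal AV=\sum_{f,g}\lambda_f\lambda_g\Big[\big((R_f-R_g)^+\big)^2-R_f^2\Big]+\sum_g\lambda_g^2\,\mathbb E[H_g^2].$$

The double sum includes the terms $f=g$. Averaging it with its copy in which $f$ and $g$ are exchanged gives

$$\frac12\sum_{f,g}\lambda_f\lambda_g\big[(R_f-R_g)^2-R_f^2-R_g^2\big]=-\sum_{f,g}\lambda_f\lambda_gR_fR_g=-S^2.$$

Thus $\mathcal AV=\kappa^2-S^2$. Since $C(0)=V(0)=0$, the lemma follows. ∎

## Appendix C: Proof of Lemma 4

Fix a horizon $\tau$ and consider only arcs in $[0,\tau]$. For a finite set $\mathcal X$ of arcs, let $w_{s,t}(\mathcal X)$ be its largest chain weight in $[s,t]$, and let $w=w_{0,\tau}$. The gain from adding an arc $I=(s,t,h)$ is

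$$\delta_I(\mathcal X)=w(\mathcal X\cup\{I\})-w(\mathcal X)=\big(w_{0,s}(\mathcal X)+h+w_{t,\tau}(\mathcal X)-w(\mathcal X)\big)^+. \tag{12}$$

**Step 1: Monotonicity.** We claim that $\delta_I(\mathcal X)$ does not decrease when

(a) an arc whose open interval meets $(s,t)$ is deleted from $\mathcal X$, or

(b) an arc that ends at $s$, or starts at $t$, is added to $\mathcal X$.

This is a form of the principle that parallel arcs are substitutes and series arcs are complements [16].

In case (a), $w_{0,s}$ and $w_{t,\tau}$ are unchanged and $w$ does not increase, so the claim follows from (12).

In case (b), suppose the new arc ends at $s$ and raises $w_{0,s}$ by $\eta\ge0$. A chain using it splits at $s$, so its weight is at most
$$w_{0,s}(\mathcal X)+\eta+w_{s,\tau}(\mathcal X)\le w(\mathcal X)+\eta.$$
Hence $w$ rises by at most $\eta$, while $w_{t,\tau}$ is unchanged, and (12) does not decrease. An arc starting at $t$ is treated symmetrically.

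**Step 2: Interpolation.** Let $\mathcal G$ be the set of arcs of the flows, and take $\Pi$ independent of the flows. For $q\in[0,1]$, form $\mathcal X_q$ by independently keeping each arc of $\mathcal G$ with probability $q$ and each arc of $\Pi$ with probability $1-q$. Put $\Phi(q)=\mathbb E\,w(\mathcal X_q)$. Then $\Phi(0)=\mathbb EC^*(\tau)$ and $\Phi(1)=\mathbb EC(\tau)$.

Given $\mathcal G$ and $\Pi$, the expectation is affine in each retention probability. Therefore, for $0<q<1$,

$$\Phi'(q)=\mathbb E\sum_{I\in\mathcal G}\delta_I(\mathcal X_q\setminus\{I\})-\mathbb E\sum_{I\in\Pi}\delta_I(\mathcal X_q\setminus\{I\}). \tag{13}$$

Differentiation under the expectation is allowed because $0\le\delta_I\le h^{max}$ and both sets have finite mean size.

**Step 3: The sign of the derivative.** We use the Mecke equation [17, Theorems 4.1 and 4.4]. For a Poisson process $\mathcal N$ with finite diffuse intensity $m$, and a measurable $G\ge0$, it states that

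$$\mathbb E\sum_{\substack{x_1,\dots,x_i\in\mathcal N\\ \text{distinct}}}G(x_1,\dots,x_i,\mathcal N)=\int\mathbb E\,G\big(x_1,\dots,x_i,\mathcal N\cup\{x_1,\dots,x_i\}\big)\,m(dx_1)\cdots m(dx_i).$$

With $i=1$, the second term of (13) equals $\int\mathbb E\,\delta_I(\mathcal X_q)\,\mu(dI)$.

For the first term, apply the equation with $i=2$ to the marked packets of each flow $f$. Packets inserted at times $s<t$ are consecutive exactly when $f$ has no packet in $(s,t)$, which has probability $e^{-\lambda_f(t-s)}$. Conditioning a Poisson process on this event has the same effect as deleting its points in $(s,t)$. So the first term equals

$$\sum_f\int\mathbb E\,\delta_I(\mathcal X_q^{f,I})\,\mu_f(dI),$$

where $\mu_f$ is the $f$-th summand of (5). Here $\mathcal X_q^{f,I}$ is formed like $\mathcal X_q$, after deleting the packets of $f$ in $(s,t)$, inserting packets of $f$ at $s$ and $t$, and omitting the arc $I$ between them.

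This operation deletes the arcs of $f$ that meet $(s,t)$. It creates at most one arc ending at $s$ and at most one starting at $t$. All other arcs are unchanged, and we use the same retention decisions for them. Step 1 then gives $\delta_I(\mathcal X_q^{f,I})\ge\delta_I(\mathcal X_q)$ almost surely. Hence $\Phi'\ge0$, and $\Phi(1)\ge\Phi(0)$. ∎

## Appendix D: Proof of Lemma 5

As in Appendix A, $C^*(t)/t$ converges almost surely and in mean to a constant $\Lambda^*\ge\mathbb EC^*(1)>0$. In particular, $T(y)$ is finite. Since $C^*$ is a nondecreasing right-continuous step function, $C^*(s)>y$ holds exactly when $s\ge T(y)$.

Fix $y\ge0$. Call an arc $(s,t,h)$ of $\Pi$ *crossing* if $C^*(s)+h>y$, that is, if $s\ge T(y-h)$. By considering the last arc of a chain, we see that $T(y)$ is the earliest right endpoint of a crossing arc.

Reveal the arcs in the order of their right endpoints. Whether an arc ending at $t$ is crossing depends only on $(s,h)$ and on arcs that ended before $t$. By (5), the number $N(t)$ of crossing arcs ended by time $t$ therefore has intensity

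$$\sum_f\int\!\!\int_0^t\lambda_f^2e^{-\lambda_f(t-s)}\mathbf 1\{s\ge T(y-h)\}\,ds\,P_f(dh)=\sum_f\int\lambda_f\Big(1-e^{-\lambda_f(t-T(y-h))^+}\Big)P_f(dh).$$

Its compensator is the continuous process

$$A(t)=\sum_f\int\varphi\big(\lambda_f(t-T(y-h))^+\big)\,P_f(dh),$$

and $A(T(y))=\xi_y$. For $\alpha>0$, the process $(1+\alpha)^{N(t)}e^{-\alpha A(t)}$ is a local martingale. Stopped at $T(y)$, the first jump of $N$, it is bounded by $1+\alpha$. Thus $\mathbb E\,e^{-\alpha\xi_y}=1/(1+\alpha)$, which identifies the law of $\xi_y$. ∎

## Appendix E: Proof of Theorem 1

**Upper bound.** By Lemma 3 and the Cauchy–Schwarz inequality,
$$\mathbb EC(t)\le\Big(t\int_0^t\mathbb E[S(s)^2]\,ds\Big)^{1/2}\le\kappa t.$$
Hence $\Lambda\le\kappa$.

**Averaging over levels.** By Lemma 4, the constant of Appendix D satisfies $\Lambda^*\le\Lambda$. Let $\nu$ be the measure on pairs $(f,h)$ given by $\int G\,d\nu=\sum_f\int G(f,h)P_f(dh)$. Define

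$$x(f,h)=\lambda_fh,\qquad z_y(f,h)=\lambda_f[T(y)-T(y-h)],\qquad \bar z_Y=\frac1Y\int_0^Yz_y\,dy.$$

Then $\int x^2d\nu=\kappa^2$, $\ x\le\hat u$ holds $\nu$-almost everywhere, and $\int\varphi(z_y)\,d\nu=\xi_y$. Almost surely $T(y)/y\to1/\Lambda^*$, and so, for all $(f,h)$,

$$\bar z_Y(f,h)=\frac{\lambda_f}{Y}\int_{Y-h}^YT(y)\,dy\ \longrightarrow\ \frac{x(f,h)}{\Lambda^*}\qquad(Y\to\infty). \tag{14}$$

**First lower bound.** Comparing derivatives shows that $\varphi(z)\ge(1-e^{-z})^2/2$ for $z\ge0$. Hence
$$z=(1-e^{-z})+\varphi(z)\le\sqrt{2\varphi(z)}+\varphi(z).$$
By the Cauchy–Schwarz inequality,

$$\int x\,z_y\,d\nu\le\kappa\sqrt{2\xi_y}+\hat u\,\xi_y.$$

Lemma 5 gives $\mathbb E\,\xi_y=1$ and $\mathbb E\sqrt{2\xi_y}=\sqrt{\pi/2}$. Take expectations, average over $y\in[0,Y]$, and apply Fatou's lemma with (14). This yields

$$\frac{\kappa^2}{\Lambda}\le\frac{\kappa^2}{\Lambda^*}\le\sqrt{\pi/2}\,\kappa+\hat u.$$

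**Second lower bound.** The function $\varphi$ is convex and increasing on $[0,\infty)$. Jensen's inequality and Lemma 5 give $\mathbb E\int\varphi(\bar z_Y)\,d\nu\le1$. By Fatou's lemma and (14), $\int\varphi(x/\Lambda^*)\,d\nu\le1$. Applying Jensen's inequality to each $P_f$ and using $\Lambda^*\le\Lambda$, we obtain

$$\sum_f\varphi(u_f/\Lambda)\le1.$$

The ratio $\varphi(z)/z^2=\int_0^1(1-v)e^{-zv}dv$ is decreasing and equals $1/e$ at $z=1$. By Lemma 2, $u_f/\Lambda\le1$. Therefore $\sum_fu_f^2\le e\Lambda^2$. ∎

## Appendix F: Proof of Theorem 2

Multiplying all holding times by a constant multiplies both $\Lambda$ and $\kappa$ by that constant. We may thus take $v=1$.

(i) Let the common holding time be $h$. By (4), every residual is $0$ or $h$. The clock advances by $h$ exactly when a flow with positive residual sends a packet, after which only that flow has a positive residual. The numbers of packets from one advance to the next are i.i.d., with mean

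$$Q(n)=\sum_{i=1}^n\prod_{m=1}^{i-1}\Big(1-\frac mn\Big).$$

Packets arrive at rate $n/h$, so $\Lambda=n/Q(n)$. The claim follows from $Q(n)\sim\sqrt{\pi n/2}$ [8].

(ii) Let $\beta_n$ be the supremum of $\Lambda$ for $n$ flows. Then $1\le\beta_n\le\sqrt n$. Take any such system, with load $\beta$ and chain weights $L$. Add a flow with arrival rate $\varepsilon$ and holding time $1/\varepsilon$.

Between consecutive packets of the new flow, choose the heavier of its own arc and the best chain of the old flows. These choices form a chain, and their weights are i.i.d. With $\xi$ an independent exponential variable of mean $1$, the new load is thus at least

$$\mathbb E\max\{1,\ \varepsilon L(0,\xi/\varepsilon)\}.$$

By Fatou's lemma, the lower limit of this expression as $\varepsilon\to0$ is at least $\mathbb E\max\{1,\beta\xi\}=1+\beta e^{-1/\beta}$. Letting $\beta\to\beta_n$ gives

$$\beta_{n+1}\ge1+\beta_ne^{-1/\beta_n}\ge\beta_n+\frac1{2\beta_n}-\frac1{6\beta_n^2}.$$

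Hence $\beta_{n+1}^2\ge\beta_n^2+1-1/(3\beta_n)$. This shows first that $\beta_n\to\infty$, and then that $\beta_n^2/n\to1$. ∎

## Appendix G: Proof of Theorem 3

The process $C_f$ in (11) is the clock $C$ of (4), started with $C=0$, $R_f$ distributed as $H_f$, and all other residuals zero. For this process, put

$$x_g=\gamma R_g,\qquad \Psi=\sum_g\lambda_g\psi(x_g),\qquad M(t)=e^{\gamma(C(t)-t)}\Big(1+\frac{\Psi(t)}\gamma\Big).$$

By (4), the drift $(\partial_t+\mathcal A)M$ equals $e^{\gamma(C-t)}$ times

$$
\begin{aligned}
-\gamma-\Psi&+\sum_g\lambda_g(e^{x_g}-1)+\frac1\gamma\sum_g\lambda_g^2e^{x_g}\,\mathbb E\psi(\gamma H_g)\\
&+\frac1\gamma\sum_{g,g'}\lambda_g\lambda_{g'}\Big[e^{x_g}\psi\big((x_{g'}-x_g)^+\big)-\psi(x_{g'})\Big].
\end{aligned}\tag{15}
$$

The first sum equals $\gamma S+\Psi$. Since $R_g\le h_g^{max}$, the next term is at most $\gamma K(\gamma)/2$.

We symmetrize the double sum as in Appendix B. If $\{x_g,x_{g'}\}=\{a,b\}$ with $0\le a\le b$, the brackets for $(g,g')$ and $(g',g)$ add up to

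$$e^a\psi(b-a)-\psi(a)-\psi(b)=-ab+a^2-(2+b-a)\psi(a)\le-ab,$$

because $2\psi(a)\ge a^2$. The last term of (15) is therefore at most $-\gamma S^2/2$. In total, (15) is at most

$$-\frac\gamma2\Big[(S-1)^2+1-K(\gamma)\Big]\le0.$$

So $M$ is a nonnegative supermartingale with $M(t)\ge e^{\gamma(C(t)-t)}$. By (11) and the maximal inequality, the probability in (8) is at most $e^{-\gamma x}\,\mathbb EM(0)$. This proves (8).

For (9), let $y=\ln(1/\kappa)$ and $\gamma=y/h^{max}$. Since $\psi(z)\le z^2e^z/2$ for $z\ge0$, we have $K(\gamma)\le\kappa^2e^{2y}=1$. The ratio $\psi(z)/z$ is increasing, and $u_f\le\kappa=e^{-y}$. Hence

$$\frac{\lambda_f}\gamma\,\mathbb E\psi(\gamma H_f)\le u_f\frac{\psi(y)}y\le\frac{e^{-y}\psi(y)}{y}=\frac1y\int_0^yze^{-z}dz\le\frac1e.$$

Substituting in (8) gives (9). ∎

## Appendix H: Proof of Theorem 4

We first check that Appendix A applies to the arcs of Section 4. The recursion for $L$ now maximizes over all arcs ending at $a^j$, which matches (10). An arc of weight $mh_f$ spans at least $m$ gaps of flow $f$, so $L$ is still at most the total holding time. A single long arc gives $\Lambda_k\ge u_f$. The definition of the arcs is symmetric under time reversal. Finally, an arc starting at the extra packet can be shortened by one gap, or dropped if $m=1$, at a loss of $h_f$.

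**Upper bound.** Let $\theta=4\|u\|_{k+1}$ and $p_f=u_f/\theta\le1/4$. The arcs of a chain in $[0,\tau]$ have total length at most $\tau$. Therefore

$$L(0,\tau)\le\theta\tau+\sum_{\text{arcs }(s,t,h):\ s\le\tau}\big(h-\theta(t-s)\big)^+.$$

Let $\Gamma_i$ be a sum of $i$ independent exponential variables of mean $1$. Taking expectations gives

$$\Lambda_k\le\theta+\theta\sum_f\sum_{m\ge1}\mathbb E\,(mp_f-\Gamma_{m+k-1})^+.$$

The density of $\Gamma_i$ at $z$ is at most $z^{i-1}/(i-1)!$, so $\mathbb E(x-\Gamma_i)^+\le x^{i+1}/(i+1)!$. Also, $m^{m+k}/(m+k)!\le m^m/m!\le e^{m-1}$. The double sum is thus at most

$$\sum_f\frac{p_f^{k+1}}{1-ep_f}\le\frac{4^{-(k+1)}}{1-e/4}<\frac14.$$

Hence $\Lambda_k\le5\|u\|_{k+1}$.

**Lower bound.** Now let $q=k+1$ and $\theta=\|u\|_q/(2q)$. Let $B_f$ be the integer power of two in $(h_f/(2\theta),\,h_f/\theta]$. For each flow $f$, divide time into blocks $[iB_f,(i+1)B_f)$. Call such a block *good* if it contains at least $q$ packets of $f$. A good block contains an arc of weight $h_f\ge\theta B_f$.

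The number of packets of $f$ in a block is Poisson with mean at least $q\,u_f/\|u\|_q$. A Poisson variable with integer mean $q$ has median $q$, so it is at least $q$ with probability at least $1/2$. Thin it with retention probability $u_f/\|u\|_q$, and require that its first $q$ points be kept. This shows that a block of $f$ is good with probability at least $\frac12(u_f/\|u\|_q)^q$.

These lower bounds sum to $1/2$. By independence of the flows, each time instant lies in some good block with probability at least $1-e^{-1/2}$.

Let $\tau$ be a multiple of $\max_fB_f$. Any two blocks are nested or disjoint. The distinct maximal good blocks in $[0,\tau)$ are therefore disjoint and cover all good blocks there. Taking one arc from each gives a chain, so

$$\mathbb EL(0,\tau)\ge\theta\,(1-e^{-1/2})\,\tau\ge\frac{\|u\|_q}{6q}\,\tau.$$

Letting $\tau\to\infty$ completes the proof. ∎

## Appendix I: Proofs of Corollaries 2 and 3

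The rates in Corollary 2(i) give $u_f=c\,\rho_f^{1/3}Z^{-1/2}$. Hence $\kappa=c$, and Corollary 1 and Theorem 3 apply. For (ii), Hölder's inequality gives

$$Z=\sum_fu_f^{2/3}r_f^{2/3}\le\|u\|_2^{2/3}\Big(\sum_fr_f\Big)^{2/3}.$$

A total rate below $Z^{3/2}/\sqrt e$ thus forces $\|u\|_2^2>e$, and the shaper is unstable by Corollary 1.

For Corollary 3, the flows of any stable shaper have $\sum u_f^2\le e$, which gives the lower bound. For the upper bound, start with one group per flow, and merge two groups whenever their combined sum of squares is below $1$. Every resulting group is stable by Corollary 1. If $m'\ge2$ groups remain, every pair of them has a combined sum of squares of at least $1$. Averaging over pairs gives $\sum_fu_f^2\ge m'/2$. ∎
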